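# A Sharp Spectral Threshold for the Globalized Semi-Smooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semi-smooth Newton method for the projection form $F(x)=0$ of a strictly convex quadratic program, globalized as proposed by Ito and Kunisch by backtracking on $|F|^2$. The Armijo constant is $\sigma\le 1/2$, and the test for a full step is assumed to be at least as strict as the Armijo test. Let $\Lambda_\sigma=(\sqrt{1-\sigma}+\sqrt{2-\sigma})^2$. If the spectrum of the scaled Hessian lies in a compact subinterval of $(1/\Lambda_\sigma,\Lambda_\sigma)$, the method converges linearly, uniformly in the dimension and in the convex constraint set. If an eigenvalue outside the closed interval is allowed, then for every backtracking factor there are problems with linearly independent inequality constraints on which reducing the residual by one percent takes a number of steps exponential in the dimension. As $\sigma\to0$ the critical condition number tends to $17+12\sqrt2$. For box constraints we give a criterion for convergence for all data and starting points which is exact up to the case of equality, and we evaluate it for two model problems.

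## 1 Introduction

We ask how far the globalization of the semi-smooth Newton method given by Ito and Kunisch [IK] can be carried. Let $\mathcal C\subset\mathbb R^n$ be nonempty, closed and convex, and let $P=P_{\mathcal C}$ be the projection onto it. For any $c>0$, the solutions of the variational inequality for $f$ on $\mathcal C$ are the zeros of

$$(1.1)\quad F(x)=x-P\big(x-c^{-1}f(x)\big).$$

Our main case is $f(x)=Ax+q$ with $A$ symmetric and positive definite. The merit function is $\theta=|F|^2$, and $\partial_BF(x)$ denotes the set of limits of Jacobians of $F$ at points tending to $x$.

The convergence theorem of [IK] assumes a bounded level set (A.1), a descent condition (A.2), and a closure property (A.3) for the Clarke derivative $\theta^o$. For boxes, conditions of diagonal dominance type are given there under which the Newton direction itself has the last two properties. They apply to elliptic optimal control with sufficiently large control cost, and to $\ell^1$-minimization with a sufficiently large smoothing parameter. Constraints $Bx\le b$ with surjective $B$ are considered in [IK, Section 4.2].

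We show that the behavior of the method is governed by the number

$$(1.2)\quad \Lambda_\sigma=\big(\sqrt{1-\sigma}+\sqrt{2-\sigma}\big)^2,\qquad \Lambda_0=3+2\sqrt2,$$

where $\sigma$ is the Armijo constant. All results use the parameter range (1.3) below.

In Section 2 we assume that $f'/c$ is symmetric with spectrum in $[1/\Lambda,\Lambda]$, where $\Lambda<\Lambda_\sigma$. Then every Newton direction can be used, for every $\mathcal C$. For affine $f$, reducing the residual by a factor $\varepsilon$ takes $O(\log(1/\varepsilon))$ steps, independently of $n$ and $\mathcal C$.

Section 3 contains the main result. Once an eigenvalue of $A/c$ outside $[1/\Lambda_\sigma,\Lambda_\sigma]$ is allowed, the worst case is at least exponential in $n$, already for constraints $Bx\le b$ with $B$ surjective. This happens for an open set of starting points, and $F$ is differentiable at every iterate concerned.

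In Section 4 we turn to boxes and affine $f$. There the limit for convergence depends on the backtracking factor. We determine it, and compute the critical control cost and smoothing parameter for the two examples of [IK] on the unit square.

Damping on $\theta$ goes back to [P, HPR]. It is known that a Newton direction can fail to be a descent direction at a kink, and modified directions are constructed in [HPR, IK, DFG2]. For the Harker–Pang line search, a lower bound linear in $n$ is proved in [DFG1]. The undamped method can cycle [BG], and its iteration count can grow under mesh refinement [PH]. For quadratic programs on cones, its version for the normal map converges globally if $\|A-I\|<1/2$ [ABH, Theorem 4.2]. After scaling, this corresponds to condition number less than 3. We are not aware of an earlier superpolynomial lower bound for the damped method at bounded condition number.

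Several ingredients have precedents. For scalar $A$, the constant $3+2\sqrt2$ in Lemma 2.1 is the one in Strang's theorem on Jordan products [S]. The short description of a polygonal parabola in Section 3.2 uses the reflection technique of [BN, KP]. Polytopes with exponentially large planar shadows were used for lower bounds on regularization paths in [GJM], and on the classical active set method in [BDHM].

We now specify the method. Throughout,

$$(1.3)\quad 0<\beta<1,\qquad 0<\sigma\le\tfrac12,\qquad 0<\gamma\le\sqrt{1-\sigma}.$$

**Algorithm** Given $x^k$ with $F(x^k)\neq0$, take $V_k\in\partial_BF(x^k)$ and $d^k=-V_k^{-1}F(x^k)$. Put $x^{k+1}=x^k+\alpha_kd^k$, where:

(i) $\alpha_k=1$ if $|F(x^k+d^k)|<\gamma|F(x^k)|$;

(ii) otherwise $\alpha_k$ is the largest $t\in\{\beta,\beta^2,\dots\}$ with

$$(1.4)\quad \theta(x^k+td^k)\le(1-\sigma t)\,\theta(x^k).$$

The algorithm of [IK] has two further safeguards. The first bounds $|d^k|/|F(x^k)|$ by an arbitrarily large constant, which we take large enough to be inactive. The second replaces $d^k$ if $\theta'(x^k;d^k)>-\sigma\theta(x^k)$. This never occurs in the iterations of Sections 2 and 3, and we return to it in Section 4. In all proofs we replace $f$ by $f/c$ and so assume $c=1$.

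## 2 Semi-smooth Newton Directions and a Uniform Rate

For $\lambda>0$ set

$$\omega(\lambda)=\frac12-\frac{(\lambda-1)^2}{8\lambda}.$$

Then $\omega(\lambda)=\omega(1/\lambda)$, $\omega$ decreases on $[1,\infty)$, and $\omega(\Lambda_\sigma)=\sigma/2$. By (1.3), $\Lambda_\sigma>3$. Define

$$\mathcal B(A,d)=\{v:(v-d,v-Ad)\le0\}.$$

This is the ball with center $m=\frac12(d+Ad)$ and radius $\rho=\frac12|d-Ad|$. It contains $d-W(d-Ad)$ for every symmetric $W$ with $0\le W\le I$. In the plane, these points fill its boundary as $W$ runs through the orthogonal projections of rank one.

For $f\in C^1$, the inequality $|Pu-Pu'|^2\le(Pu-Pu',u-u')$ gives

$$(2.1)\quad \frac{F(x+td)-F(x)}t\in\mathcal B(\bar A,d),\qquad \bar A=\int_0^1f'(x+std)\,ds.$$

Taking limits, we get $Vd\in\mathcal B(f'(x),d)$ for all $V\in\partial_BF(x)$.

**Lemma 2.1.** *(a) Let $A$ be symmetric with spectrum in $[1/\Lambda,\Lambda]$, where $\Lambda>1$. Then all $v,v'\in\mathcal B(A,d)$ satisfy*

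$$|d|\le\Lambda|v|,\qquad |v'|\le\Lambda|v|,\qquad (v,v')\ge\omega(\Lambda)|v|^2.$$

*(b) Let $n=2$ and $Ad=\lambda d$, where $d\ne0$, $\lambda>0$ and $\lambda\notin(1/3,3)$. Then there are boundary points $v\neq0$ and $v'$ of $\mathcal B(A,d)$ with $(v,v')=\omega(\lambda)|v|^2$.*

*Proof.* (a) Diagonalizing $A$ gives $\rho\le\frac{\Lambda-1}{\Lambda+1}|m|$ and $|m|\ge\frac{\Lambda+1}{2\Lambda}|d|$. Both $|v|$ and $|v'|$ lie between $|m|-\rho$ and $|m|+\rho$, which yields the first two claims. From $|v'-m|\le\rho$ and $|v-m|\le\rho$ we obtain

$$(2.2)\quad (v,v')\ge(v,m)-\rho|v|\ge\tfrac12\big(|v|^2+|m|^2-\rho^2\big)-\rho|v|.$$

Insert $|m|^2-\rho^2\ge4\Lambda\rho^2/(\Lambda-1)^2$ and minimize over $\rho$. This gives the third claim.

(b) Let $|d|=1$, so that $\rho=|\lambda-1|/2$ and $|m|^2-\rho^2=\lambda$. The norms of boundary points fill the interval between $1$ and $\lambda$. By assumption this interval contains $\lambda/\rho$. Choose a boundary point with $|v|=\lambda/\rho$, and put $v'=m-\rho v/|v|$. Then equality holds in (2.2), and the right side equals $\omega(\lambda)|v|^2$. $\square$

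**Theorem 2.1.** *Let $f\in C^1$, and let $f'(x)/c$ be symmetric with spectrum in $[1/\Lambda,\Lambda]$ for all $x$, where $1<\Lambda<\Lambda_\sigma$. Let $\mathcal C$ be any nonempty closed convex set.*

*(a) If $x_j\to x$ and $d_j\to d$, where $d_j$ is a Newton direction at $x_j$, then $|d|\le\Lambda|F(x)|$ and $\theta^o(x;d)\le-2\omega(\Lambda)\theta(x)$.*

*(b) For every $x^0$ and every choice of the $V_k$, the Algorithm is well defined and $\theta(x^k)\to0$ Q-linearly. The solution $x^*$ satisfies $|x^k-x^*|\le\Lambda|F(x^k)|$.*

*(c) If $f$ is affine, then*

$$\theta(x^{k+1})\le\Big(1-\sigma\beta\,\frac{2\omega(\Lambda)-\sigma}{\Lambda^2}\Big)\theta(x^k).$$

*Proof.* By Lemma 2.1 all $V\in\partial_BF(x)$ are invertible.

(a) Passing to the limit gives $-F(x)\in\mathcal B(f'(x),d)$. By (2.1), every limit of $(F(y+td)-F(y))/t$ for $y\to x$ and $t\to0^+$ lies in the same ball. Lemma 2.1 yields both estimates.

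(c) Put $v=-F(x^k)$ and $v'=(F(x^k+td^k)-F(x^k))/t$. Both belong to $\mathcal B(A,d^k)$, so

$$(2.3)\quad \theta(x^k+td^k)=|v-tv'|^2\le\big(1-2t\omega(\Lambda)+t^2\Lambda^2\big)\theta(x^k).$$

Thus (1.4) holds for $t\le t_0=(2\omega(\Lambda)-\sigma)/\Lambda^2<1$, and $\alpha_k\ge\beta t_0$. A step accepted in (i) also satisfies (1.4), by (1.3). The claim follows.

(b) A unique solution exists by strong monotonicity. From (2.1) with $t=1$ we get $|x-x^*|\le\Lambda|F(x)|$, so the level set of $x^0$ is compact. The Newton directions are bounded on it. Since $P$ is nonexpansive, $v'$ is within distance $\|\bar A-f'(x^k)\|\Lambda|v|$ of $\mathcal B(f'(x^k),d^k)$. Hence (2.3) holds with an additional term $o(t)\theta(x^k)$, uniformly on the level set. The step sizes are therefore bounded away from zero. $\square$

For directionally differentiable $F$, part (a) gives (A.2) and (A.3) of [IK] with $\bar\sigma=2\omega(\Lambda)$.

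## 3 Polyhedral Constraints and an Exponential Lower Bound

In this section we show that the interval in Theorem 2.1 cannot be enlarged.

**Theorem 3.1.** *Fix $c>0$, parameters as in (1.3), and $\lambda_1,\lambda_2>0$ with*

$$\lambda_1/c\notin[1/\Lambda_\sigma,\Lambda_\sigma],\qquad\lambda_2\ne c.$$

*There exist $\varkappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $A\in\mathbb R^{n\times n}$ be any symmetric positive definite matrix whose eigenvalues, counted with multiplicity, include $\lambda_1,\lambda_2$. Then there are a vector $q$, a polyhedron $\mathcal C=\{x:Bx\le b\}$ with $B$ surjective, and a nonempty open set of starting points for which the Algorithm, with $f(x)=Ax+q$, gives*

$$|F(x^k)|>0.99\,|F(x^0)|\qquad\text{for all }k\le e^{\varkappa n}.$$

*Moreover, $F$ is affine near each of these iterates.*

We first construct a planar problem in which the projection is replaced by the proximal map

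$$\operatorname{prox}_\psi(z)=\operatorname{argmin}_p\big\{\psi(p)+\tfrac12|p-z|^2\big\}$$

of a convex function $\psi$. On a large scale, $\psi$ produces a shallow valley in which only short steps are accepted. On a small scale, it has creases which supply the Newton directions of a zigzag path along the valley. We then describe exponentially many creases by few inequalities and return to projections.

Put $A_0=\operatorname{diag}(\lambda_1,\lambda_2)$ and $T=I-A_0$. Since $c=1$, the matrix $T$ is invertible. For convex $\psi$ on $\mathbb R^2$ let

$$G_\psi(x)=x-\operatorname{prox}_\psi(Tx).$$

### 3.1 A Zigzag Path

**Lemma 3.1.** *There exist a unit vector $g$, a number $\eta>0$, points $\bar x^{k+1}=\bar x^k+\bar d^k$ with 2-periodic $\bar d^k$, 2-periodic orthogonal projections $W_k$ of rank one, and a function*

$$\Psi(p)=\tfrac12(p,Hp)+\tfrac12\max(0,(a,p))^2,\qquad H=H^T>0,$$

*with the following properties for all $k\ge0$.*

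*(a) $(I-W_kT)\bar d^k=g$.*

*(b) The quotient $S_k(t)=t^{-1}\big(g,G_\Psi(\bar x^k+t\bar d^k)-G_\Psi(\bar x^k)\big)$ satisfies*

$$S_k(1)\ge\frac\sigma2+3\eta,\qquad S_k(t)\le\frac\sigma2-3\eta\quad\text{for }t\ge\frac1\beta.$$

*(c) The points $p^k=\operatorname{prox}_\Psi(T\bar x^k)$ have mutual distances at least some $s_0>0$, and $p^{k+2}=p^k+e$ for a fixed $e\neq0$ with $(a,e)=0$.*

*Proof.* For a unit vector $g$ consider

$$E=\{d:(g-d,g-A_0d)\le0\},\qquad Y=\{g-TWg:\ W=W^T,\ 0<W<I\}.$$

The set $Y$ is open, and for $y=g-TWg$ we have $(y,d)=(g,(I-WT)d)$.

Apply Lemma 2.1(b) to $\lambda_1$, and rescale $d$ so that $g=v$ is a unit vector. Approximating $v'$ by $(I-WT)d$ with $0<W<I$, we find $d\in E$ and $y\in Y$ with $(y,d)<\sigma/2$. The matrix $I-WT$ is invertible by Lemma 2.1(a). The point $\hat d=(I-WT)^{-1}g$ also lies in $E$, and $(y,\hat d)=1$. Hence $E$ is a nondegenerate solid ellipse, and the line $(y,\cdot)=\sigma/2$ meets $\partial E$ in two points $\bar d^0,\bar d^1$. They are linearly independent, because the line misses the origin.

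Move $\bar d^0$ slightly along $\partial E$, if necessary, so that $T(\bar d^0+\bar d^1)\notin\mathbb Rg$. Since $Y$ is open, we can readjust $W$ so that still $(y,\bar d^0)=(y,\bar d^1)=\sigma/2$.

For $d\in\partial E$, the vectors $d-g$ and $g-A_0d$ are orthogonal and have sum $Td$. So an orthogonal projection of rank one maps $Td$ to $d-g$. This defines $W_0,W_1$ and proves (a).

Choose a unit vector $\xi\perp T(\bar d^0+\bar d^1)$ with $(g,\xi)>0$. Then $h=\frac12(\xi,T\bar d^0)$ is nonzero. With $\bar x^0=\frac14(\bar d^1-\bar d^0)$ we have

$$(3.1)\quad \big(\xi,T(\bar x^k+t\bar d^k)\big)=(-1)^kh\,(2t-1).$$

Fix $\kappa>0$ such that $W^\pm=W\pm\kappa\xi\xi^T$ satisfy $0<W^\pm<I$, and set

$$\bar P(z)=Wz+\kappa|(\xi,z)|\,\xi.$$

If $\bar P$ is used as the proximal map, (3.1) gives

$$S_k(t)=(y,\bar d^k)-2\kappa|h|(g,\xi)\,(1-1/t),\qquad t\ge1.$$

Now change $W$ slightly so that $y$ is multiplied by a factor slightly larger than one, keeping $0<W^\pm<I$. Then (b) holds for some $\eta>0$.

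It remains to identify $\bar P$ as a proximal map. Put $H=(W^+)^{-1}-I$. By the Sherman–Morrison formula, $(W^-)^{-1}=I+H+aa^T$, where $a$ can be taken to be a negative multiple of $(W^+)^{-1}\xi$. Since

$$W^-(W^+)^{-1}\xi=\frac{\det W^-}{\det W^+}\,\xi,$$

both $W^+a$ and $W^-a$ are negative multiples of $\xi$. For $p=\bar P(z)$, the number $(a,p)$ therefore depends only on $(\xi,z)$ and has the opposite sign. It follows that $z=p+\nabla\Psi(p)$, that is, $\bar P=\operatorname{prox}_\Psi$.

By (3.1), $p^{k+2}-p^k=WT(\bar d^0+\bar d^1)=:e$ and $(a,e)=0$. The $p^k$ are distinct, because the $\bar x^k$ are distinct and $\bar P$ is injective. They form two arithmetic progressions with the same difference, which proves (c). $\square$

### 3.2 Polyhedral Approximation

We say that a convex function has *size* at most $l$ if its epigraph is a coordinate projection of a polyhedron given by at most $l$ inequalities in at most $l$ variables. Sums and maxima of a bounded number of such functions on $\mathbb R^2$ have size $O(l)$. The same holds after multiplication by a positive number, an affine substitution, or addition of an affine function.

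Let $J_r$ consist of $2^r$ real numbers with unit spacing, placed symmetrically about zero. Define

$$\chi_r(s)=\max_{j\in J_r}\big(js-\tfrac12j^2\big)=\tfrac12s^2-\tfrac12\operatorname{dist}(s,J_r)^2.$$

For $r\ge1$, the positive elements of $J_r$ form the set $h+J_{r-1}$ with $h=2^{r-2}$. The maximum over these elements is an increasing function of $s$, and its value at $|s|$ is $\chi_r(s)$. Hence

$$\chi_r(s)=\min\big\{ht-\tfrac12h^2+\chi_{r-1}(t-h):\ t\ge s,\ t\ge-s\big\}.$$

By induction $\chi_r$ has size $O(r)$. So does $\chi_r(\max(0,s))=\min_{t\ge s}\chi_r(t)$. After a shift, so does the maximum of $js-\frac12j^2$ over the integers $0\le j<2^r$.

**Lemma 3.2.** *For every sufficiently small $\delta>0$ there is $\rho>0$ with the following property. For each $R\ge2$ there is a finite convex polyhedral function $\psi$ of size $O(\log R)$ such that*

$$(3.2)\quad |\operatorname{prox}_\psi(z)-\operatorname{prox}_\Psi(z)|\le\sqrt{6\delta}\qquad\text{for }|z|\le R,$$

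$$(3.3)\quad \operatorname{prox}_\psi(T\bar x^k+z)=p^k+W_kz\qquad\text{for }|z|<\rho,\ 0\le k\le R.$$

*The constant in the size bound may depend on $\delta$, but not on $R$.*

*Proof.* Write $(p,Hp)$ as a sum of two squares of linear forms. In each of the three resulting terms of $\Psi$, replace $\frac12s^2$ by $\delta\chi_r(s/\sqrt\delta)$. Subtract $\delta$ from the sum, and call the result $\psi_0$. For a suitable $r=O(\log R)$ with $2^r\ge R$,

$$\psi_0\le\Psi-\delta\ \text{ on }\mathbb R^2,\qquad\psi_0\ge\Psi-2\delta\ \text{ for }|p|\le R+1.$$

Let $w^k$ be 2-periodic unit vectors spanning $\ker W_k$. Define

$$\ell_k^\pm(p)=\Psi(p^k)+\big(\nabla\Psi(p^k)\pm\delta w^k,\,p-p^k\big),\qquad\psi=\max\Big(\psi_0,\ \max_{0\le k<2^{r+1},\,\pm}\ell_k^\pm\Big).$$

By Lemma 3.1(c), for $i=0,1$,

$$\ell_{i+2j}^\pm(p)=\ell_i^\pm(p)+j\big[(He,p-p^i)\mp\delta(w^i,e)\big]-\tfrac12j^2(e,He).$$

Each of the four maxima over $0\le j<2^r$ thus has size $O(r)$, and so has $\psi$.

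If $h_0$ is the smallest eigenvalue of $H$, strong convexity gives

$$\ell_k^\pm(p)\le\Psi(p)+\delta|p-p^k|-\tfrac12h_0|p-p^k|^2.$$

For small $\delta$ this implies $\psi\le\Psi+\delta$ everywhere. It also implies $\ell_k^\pm(p)\le\Psi(p)-\delta$ whenever $|p-p^k|\ge s_0/2$.

Since $\nabla\Psi$ is Lipschitz, there is $\rho\le\min(\delta,s_0/2)$, independent of $k$ and $R$, such that $\max_\pm\ell_k^\pm>\Psi-\delta$ on the disc $|p-p^k|<\rho$. On this disc, for $k\le R$,

$$\psi(p)=\Psi(p^k)+(\nabla\Psi(p^k),p-p^k)+\delta|(w^k,p-p^k)|.$$

For $|z|<\rho$ and $p=p^k+W_kz$ we conclude that

$$T\bar x^k+z-p=\nabla\Psi(p^k)+(w^k,z)w^k\in\partial\psi(p).$$

This proves (3.3).

Finally let $|z|\le R$ and $\bar p=\operatorname{prox}_\Psi(z)$, so that $|\bar p|\le R$. On the circle $|p-\bar p|=\sqrt{6\delta}\le1$, the function $\Psi+\frac12|\cdot-z|^2$ exceeds its minimum by at least $3\delta$. Since $-2\delta\le\psi-\Psi\le\delta$ on the enclosed disc, $\psi+\frac12|\cdot-z|^2$ is at least as large on the circle as at $\bar p$. Strict convexity gives (3.2). $\square$

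### 3.3 The Planar Iteration

Consider damped Newton iterates $x^0,\dots,x^N$ for a continuous map $F$, with step sizes $\alpha_k\in\{\beta,\beta^2,\dots\}$. We call this run *strict* if, for each $k<N$:

- $F$ is affine near $x^k$, with invertible derivative;
- (1.4) holds with strict inequality for $t=\alpha_k$;
- (1.4) fails for $t=1,\beta,\dots,\alpha_k/\beta$.

By (1.3), test (i) then fails as well. A strict run is therefore exactly what the Algorithm produces. Along it, $\theta'(x^k;d^k)=-2\theta(x^k)$.

**Proposition 3.1.** *Let $M=\beta^{-m}$ and $N=\lfloor M^{1/3}\rfloor$. For all large integers $m$ there is a finite convex polyhedral $\psi$ of size $O(m)$ such that $F=G_\psi-Mg$ has a strict run of length $N$ with $\alpha_k=1/M$ and $|F(x^N)|>0.99|F(x^0)|$.*

*Proof.* Fix $\delta$ as in Lemma 3.2 with $2\sqrt{6\delta}\le\eta$. Apply that lemma with $R=O(M)$ so large that $R\ge N$ and $|T(\bar x^k+t\bar d^k)|\le R$ for $k\le N$ and $0\le t\le M$. With $V_k=I-W_kT$, define

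$$x^0=\bar x^0,\qquad s^k=V_k^{-1}\big(g-G_\psi(x^k)/M\big),\qquad x^{k+1}=x^k+s^k.$$

All estimates below are uniform in $k\le N$ and $1\le t\le M$ as $m\to\infty$.

The map $G_\psi$ has Lipschitz constant at most $1+\|T\|$, and $G_\psi(x^0)=\bar x^0-p^0$ does not depend on $m$. As long as $|x^k-\bar x^k|\le1$, we therefore have $G_\psi(x^k)=O(N)$. Induction and Lemma 3.1(a) give

$$s^k-\bar d^k=O(N/M),\qquad x^k-\bar x^k=O(N^2/M)=o(1).$$

By (3.3), $F$ is affine near $x^k$ with derivative $V_k$. The Newton direction is thus $d^k=Ms^k$. Moreover $F(x^k)=-M(g+o(1))$, which proves the claim on the residual.

For the trial step $t/M$, put $\Delta=G_\psi(x^k+ts^k)-G_\psi(x^k)$. Then $|\Delta|=O(t)$. By (3.2) and the preceding estimates,

$$\big|t^{-1}(g,\Delta)-S_k(t)\big|\le\eta+o(1).$$

Expanding the square, we find

$$\frac{\theta(x^k+ts^k)-(1-\sigma t/M)\theta(x^k)}{Mt}=\sigma-\frac{2(g,\Delta)}t+\frac{|\Delta|^2}{Mt}+o(1).$$

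By Lemma 3.1(b), the right side is at most $-4\eta+o(1)$ for $t=1$. It is at least $4\eta+o(1)$ for $1/\beta\le t\le M$. Hence the run is strict. $\square$

### 3.4 Passage to Linear Inequalities

**Lemma 3.3.** *Let $F_j$ be continuous piecewise affine maps on $\mathbb R^n$, with a common Lipschitz constant and a common bound on the number of pieces. Suppose that $F_j\to F_\infty$ locally uniformly and that $F_\infty$ has a strict run. Then, for arbitrarily large $j$, the map $F_j$ has strict runs with the same step sizes, as close to the given run as desired, from a nonempty open set of starting points.*

*Proof.* On an affine piece with zero $y$, a damped Newton step is the invertible map $x\mapsto(1-\alpha_k)x+\alpha_ky$. Consequently strict runs persist under small changes of $x^0$, and each $x^k$ is locally an invertible affine function of $x^0$.

Fix a ball containing the run in its interior. Consider the affine maps $L_{j,i}$ which coincide with $F_j$ on some open subset of this ball. They form a bounded family. Along a subsequence their number is constant and $L_{j,i}\to L_i$.

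Let $L^k$ be the affine map which equals $F_\infty$ near $x^k$. Moving $x^0$ off finitely many proper affine subspaces, we may assume that $L_i(x^k)\ne L^k(x^k)$ whenever $L_i\ne L^k$. Then there are neighborhoods $U_k$ of $x^k$ in which, for large $j$, only pieces $L_{j,i}$ with $L_i=L^k$ can agree with $F_j$.

Thus both the values and the Newton directions of $F_j$ converge to those of $F_\infty$, uniformly on $U_k$. For large $j$, every run starting in a small ball about $x^0$ stays close to the given run. It therefore satisfies the same finitely many strict inequalities.

Fix such a $j$. The points near which $F_j$ is not affine lie in finitely many hyperplanes. Each iterate is the image of the starting point under one of finitely many invertible affine maps. Removing finitely many hyperplanes from the ball of starting points makes all the runs strict. $\square$

*Proof of Theorem 3.1.* Take $\psi$ from Proposition 3.1. Describe its epigraph by $O(m)$ inequalities in variables $(p,y)\in\mathbb R^2\times\mathbb R^{O(m)}$, where $y_1$ is the epigraph variable. Intersect this polyhedron with a large cube to obtain a polytope $Q$, and put

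$$\tilde\psi(p)=\min\{y_1:(p,y)\in Q\}\ge\psi(p).$$

The graph of $\psi$ over a given square has finitely many vertices. If the cube contains a lift of each of them, then $\tilde\psi=\psi$ on that square. So for a sufficiently large cube, the two proximal maps agree on a prescribed bounded set. In particular, the run of Proposition 3.1 is strict for $\tilde\psi$.

Let $Q_\varepsilon=\{(p,\varepsilon y):(p,y)\in Q\}$, and let $e_1$ be the first unit vector in the $y$-space. Projecting $(u_1,u_2-e_1/\varepsilon)$ onto $Q_\varepsilon$ amounts to minimizing

$$\tfrac12|p-u_1|^2+y_1+\tfrac12\varepsilon^2|y|^2-\varepsilon(u_2,y)$$

over $Q$. Since $Q$ is compact, this projection tends to $(\operatorname{prox}_{\tilde\psi}(u_1),0)$ as $\varepsilon\to0$.

Write $Q_\varepsilon=\{v:B_\varepsilon v\le b_0\}$ with $l=O(m)$ rows. For $\tau>0$ consider

$$\mathcal C_{\varepsilon,\tau}=\{(v,s):B_\varepsilon v+\tau^2s\le b_0+\tau\mathbf 1\},\qquad s\in\mathbb R^l.$$

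Its constraint matrix is surjective. Each point of $Q_\varepsilon\times\mathbb R^l$ belongs to $\mathcal C_{\varepsilon,\tau}$ for small $\tau$. Conversely, each limit of points of $\mathcal C_{\varepsilon,\tau}$ as $\tau\to0$ lies in $Q_\varepsilon\times\mathbb R^l$. Hence the projections onto $\mathcal C_{\varepsilon,\tau}$ converge to the projection onto $Q_\varepsilon\times\mathbb R^l$. Both limits of projections are locally uniform, because projections are nonexpansive.

So far at most $Km$ variables are used, with $K$ independent of $m$. Given a large $n$, take $m=\lfloor n/K\rfloor$, and append unconstrained variables to the last block to reach dimension $n$. After an orthogonal change of variables, $A=\operatorname{diag}(A_0,A_2,A_3)$, where the blocks correspond to $p$, $y$ and the remaining variables.

Choose $\varepsilon_j\to0$, and then $\tau_j\to0$ sufficiently fast. Let $F_j$ be the map (1.1) for $\mathcal C_{\varepsilon_j,\tau_j}$ and $q_j=(-MTg,\,e_1/\varepsilon_j,\,0)$. Then, locally uniformly,

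$$F_j(x)\to F_\infty(x)=\big(G_{\tilde\psi}(x_1+Mg)-Mg,\ x_2,\ A_3x_3\big).$$

The planar run, translated by $-Mg$ and extended by $x_2=0$, $x_3=0$, is strict for $F_\infty$.

On each of its pieces, the projection onto a polyhedron is the projection onto the affine hull of a face. Thus $F_j$ has at most $2^l$ pieces. Its Lipschitz constant is at most $1+\|I-A\|$. Lemma 3.3 now yields strict runs of length $\lfloor\beta^{-m/3}\rfloor$ with the required bound on the residual. The theorem follows for any $\varkappa<\log(1/\beta)/(3K)$. $\square$

**Corollary 3.1.** *Consider all quadratic programs with $\mu I\le A\le LI$, where $0<\mu<L$, and with linearly independent inequality constraints.*

*(a) If $L/\mu<\Lambda_\sigma^2$ and $c=\sqrt{\mu L}$, then the number of steps needed to halve the residual is bounded independently of $n$.*

*(b) If $L/\mu>\Lambda_\sigma^2$, then for every fixed $c>0$ and all parameters (1.3), the worst-case number is at least exponential in $n$.*

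*Proof.* Part (a) follows from Theorem 2.1(c). In case (b), one of $\mu/c$ and $L/c$ lies outside $[1/\Lambda_\sigma,\Lambda_\sigma]$. Apply Theorem 3.1 to a matrix in the class which has both $\mu$ and $L$ as double eigenvalues. $\square$

**Remark 3.1.** As $\sigma\to0$, the threshold $\Lambda_\sigma^2$ tends to $17+12\sqrt2\approx33.97$. The case of equality is not decided here. The polyhedra depend on $c$, $\beta$ and $\sigma$. The lower bound counts iterations in exact arithmetic as a function of $n$; we do not bound the conditioning of $B$ or the encoding length of the data.

## 4 Primal-Dual Directions

### 4.1 Box Constraints

Let $\mathcal C=\{x:\phi^-\le x\le\phi^+\}$ with finite bounds $\phi_i^-<\phi_i^+$. Let $c=1$ and $f(x)=Ax+q$, where $(d,Ad)>0$ for $d\neq0$. Symmetry is not needed in this subsection.

For a diagonal matrix $D$ with entries in $\{0,1\}$, the matrix $V_D=I-D+DA$ is invertible. Put $u=x-f(x)$. We call $D$ *admissible* at $x$ if $D_{ii}=1$ whenever $\phi_i^-<u_i<\phi_i^+$, and $D_{ii}=0$ whenever $u_i\notin[\phi_i^-,\phi_i^+]$. The primal-dual active set strategy [HIK, IK] sets the remaining entries equal to 1.

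At a kink this choice may fail to give descent. One can then use the Bouligand direction [P], which solves $F'(x;d)=-F(x)$. It exists, since this equation is a strongly monotone variational inequality for $d+F(x)$ on a cone. It equals $-V_D^{-1}F(x)$ for an admissible $D$, and it satisfies $\theta'(x;d)=-2\theta(x)$. Accordingly, in this section $V_k$ may be any $V_D$ with $D$ admissible at $x^k$ for which the step size rule terminates.

Define

$$\omega_A=\min\big\{(V_Dd,V_{D'}d):\ |V_Dd|=1\big\}\le1,$$

where the minimum is over $d$ and all pairs $D,D'$.

**Theorem 4.1.** *(a) If $\beta+(1-\beta)\omega_A>\sigma/2$, then for all $q$ and $x^0$ the Algorithm reaches the solution in finitely many steps.*

*(b) If $\beta+(1-\beta)\omega_A<\sigma/2$, then for some $q$ and $x^0$ the iterates converge to a point which is not a solution, although $F$ is affine near every iterate.*

*Proof.* (a) Suppose that the iteration does not stop. For each $i$, the point $y^k=x^k+d^k$ has $y_i^k$ equal to a bound or $f_i(y^k)=0$. So the $y^k$ belong to a finite set. If $\theta(x^k)\to0$, then $d^k\to0$. A value taken infinitely often by $y^k$ is then a zero of $F$, and test (i) accepts it, which is impossible.

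Hence $\theta(x^k)$ has a positive limit. It follows that (i) succeeds only finitely often, that $\sum\alpha_k<\infty$, and that $x^k$ converges to some $\bar x$.

We claim that $y^k$ is eventually constant. Let $\bar u=\bar x-f(\bar x)$. Choose $k_0$ such that, for $k\ge k_0$, we have $\alpha_k<1$ and every strict inequality between a coordinate of $\bar u$ and one of its bounds also holds for $x^k-f(x^k)$. With $\Pi=\prod_{k\ge k_0}(1-\alpha_k)\in(0,1)$,

$$\bar x=\Pi x^{k_0}+(1-\Pi)\bar y,\qquad\bar y=\sum_{k\ge k_0}\pi_ky^k,$$

where the weights $\pi_k=\alpha_k\prod_{j>k}(1-\alpha_j)/(1-\Pi)$ are positive and have sum one. Consider

$$C_i=\sum_{k\ge k_0}\pi_k\,(y_i^k-\bar y_i)\big(f_i(y^k)-f_i(\bar y)\big).$$

If $\bar u_i$ is not a bound, then $y_i^k$ or $f_i(y^k)$ is constant, and $C_i=0$.

If $\bar u_i=\phi_i^-$, then $F_i(x)=\min(x_i-\phi_i^-,f_i(x))$ at $\bar x$ and at all $x^k$ with $k\ge k_0$. The argument selected at $x^k$ vanishes at $y^k$, so $F_i(x^{k+1})\le(1-\alpha_k)F_i(x^k)$. At $\bar x$ the two arguments agree. Thus either argument $\ell$ satisfies

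$$\Pi\ell(x^{k_0})+(1-\Pi)\ell(\bar y)=F_i(\bar x)\le\Pi F_i(x^{k_0})\le\Pi\ell(x^{k_0}),$$

and so $\ell(\bar y)\le0$. The product of the two arguments vanishes at each $y^k$. Therefore

$$C_i=-(\bar y_i-\phi_i^-)f_i(\bar y)\le0.$$

The case $\bar u_i=\phi_i^+$ follows by reversing signs. Summing over $i$ gives

$$\sum_{k\ge k_0}\pi_k\big(y^k-\bar y,A(y^k-\bar y)\big)\le0.$$

Hence $y^k=\bar y$ for all $k\ge k_0$, as claimed.

The iterates therefore approach $\bar x$ along a line, and $F$ is affine on $[x^k,\bar x]$ for large $k$. Some $D$ is used infinitely often, so $F(x)=V_D(x-\bar y)$ on this segment. For large $k$, the step $s=\alpha_k/\beta$ has been tried and rejected. But for suitable matrices $D(t)$,

$$F(x^k+sd^k)-F(x^k)=\alpha_kV_Dd^k+\int_{\alpha_k}^sV_{D(t)}d^k\,dt.$$

Since $F(x^k)=-V_Dd^k$, this implies

$$\theta(x^k+sd^k)\le\big(1-2s[\beta+(1-\beta)\omega_A]+O(s^2)\big)\theta(x^k).$$

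So $s$ satisfies (1.4) for large $k$, a contradiction.

(b) Let $D,D',d$ attain $\omega_A$, and put $z=d-Ad$. We may assume $D_{ii}=D'_{ii}$ whenever $z_i=0$. Choose $\bar u$ as follows:

- If $D_{ii}=D'_{ii}=1$, take $\bar u_i$ strictly between the bounds.
- If $D_{ii}=D'_{ii}=0$, take $\bar u_i>\phi_i^+$.
- Otherwise take $\bar u_i$ to be the bound at which $\bar u_i+tz_i$ enters the interval (if $D'_{ii}=1$) or leaves it (if $D'_{ii}=0$).

Scale $d$ down so that no coordinate of $\bar u+tz$ meets a bound for $0<|t|\le1$. Set $\bar x=P\bar u-V_Dd$ and $q=\bar x-A\bar x-\bar u$. Then

$$F(\bar x+td)=\begin{cases}(t-1)V_Dd,&-1\le t\le0,\\-V_Dd+tV_{D'}d,&0\le t\le1.\end{cases}$$

For a large integer $J$ define

$$\alpha_k=\beta^{(k+1)J},\qquad t_k=1-\prod_{j\ge k}(1-\alpha_j),\qquad x^k=\bar x-\frac{t_k}{1-t_k}\,d.$$

We have $\alpha_k<t_k\le\alpha_k/(1-\beta^J)$. The Newton direction at $x^k$ is $d^k=d/(1-t_k)$, and $x^k+\alpha_kd^k=x^{k+1}$. This step multiplies $\theta$ by $(1-\alpha_k)^2$, so it satisfies (1.4).

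For $\alpha_k/\beta\le s\le1$ we have $t_k/s\le\beta/(1-\beta^J)<1$. Hence, for large $J$,

$$\frac{\theta(x^k+sd^k)}{\theta(x^k)}\ge1-2s\Big[\omega_A+(1-\omega_A)\frac{t_k}s\Big]>1-\sigma s.$$

All longer trial steps, including the full step, are rejected. The Algorithm thus generates the sequence $x^k\to\bar x$, and $F(\bar x)=-V_Dd\ne0$. $\square$

**Remark 4.1.** For symmetric $A$ with spectrum in $[1/\Lambda,\Lambda]$, Lemma 2.1 gives $\omega_A\ge\omega(\Lambda)$. For $\beta=1/2$ and $\Lambda<7+4\sqrt3$, part (a) therefore applies if $\sigma$ is small. So for boxes, convergence persists beyond $\Lambda_\sigma$. We do not know how the number of steps grows with $n$ in that range.

### 4.2 Optimal Control and $\ell^1$-Minimization

Let $\Delta_h$ be the five-point Dirichlet Laplacian on the unit square. The smallest eigenvalue of $-\Delta_h$ tends to $2\pi^2$ as $h\to0$.

In the control problem of [IK, Remark 3.2], $f(x)=(\nu I+\Delta_h^{-2})x+q$ with control cost $\nu$. We take $c=\nu$. The scaled matrix is then $A=I+K_h$ with $K_h=\nu^{-1}\Delta_h^{-2}$.

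The $\ell^1$-problem of [IK, Section 3.2] has the residual $-\Delta_hx+q+P((x-z)/\epsilon)$, where $P$ projects onto $[-1,1]^n$. In the variable $\Delta_hx-q$, the negative of this residual has the form (1.1) with $c=1$, $A=I+K_h$ and $K_h=\epsilon^{-1}(-\Delta_h)^{-1}$. The Algorithm is invariant under this substitution.

In the two cases, $\|K_h\|$ converges to

$$\zeta=\frac1{4\pi^4\nu}\qquad\text{and}\qquad\zeta=\frac1{2\pi^2\epsilon},\quad\text{respectively.}$$

**Theorem 4.2.** *Assume $\sigma<2\beta$, and let $\zeta^*=(8-4\sigma)/(1-\beta)$. For either problem and all sufficiently small $h$, the following holds.*

*(a) If $\zeta<\zeta^*$, the Algorithm reaches the solution in finitely many steps, for all data and starting points.*

*(b) If $\zeta>\zeta^*$, there are data and a starting point for which it converges to a point which is not a solution.*

*Proof.* Theorem 4.1 compares $8(1-\omega_A)$ with $\zeta^*$, and $\zeta^*>8$ because $\sigma<2\beta$. It therefore suffices to prove

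$$(4.1)\quad \|K_h\|-O(h^2)\le8(1-\omega_A)\le\max(8,\|K_h\|).$$

Denote the right side by $\tau$. For any $d,D,D'$ put $p=K_hd$, $v=d+Dp$ and $v'=d+D'p$. Since $0\le K_h\le\tau I$, we have $(v,p)\ge|p|^2/\tau+|Dp|^2$. Hence

$$(v,v-v')\le\sum_i\Big[\big(D_{ii}-D'_{ii}+\tfrac12\big)v_ip_i-\tfrac12\big(\tau^{-1}+D_{ii}\big)p_i^2\Big].$$

Maximize each term over $p_i$. For $D_{ii}=0$ the result is $\tau v_i^2/8$. For $D_{ii}=1$ it is at most $9\tau v_i^2/(8(\tau+1))\le\tau v_i^2/8$. This proves the upper bound.

For the lower bound, let $\varphi_1$ be the normalized grid function proportional to $\sin(\pi ih)\sin(\pi jh)$. Multiply it by $(-1)^i$, $(-1)^j$ and $(-1)^{i+j}$ to obtain $\varphi_2,\varphi_3,\varphi_4$. For $h\le1/3$ these are orthonormal eigenvectors of $-\Delta_h$, and the last three have eigenvalues at least $4/h^2$. The corresponding eigenvalues of $K_h$ are $\zeta_1=\|K_h\|$ and $\zeta_2,\zeta_3,\zeta_4=O(h^2)$.

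Take $D=0$, and let $D'$ select the nodes with both indices even. Put

$$d=\varphi_1-2D'\varphi_1=\tfrac12(\varphi_1-\varphi_2-\varphi_3-\varphi_4).$$

Then $|d|=1$ and $D'd=-\frac14(\varphi_1+\varphi_2+\varphi_3+\varphi_4)$. Consequently

$$1-\omega_A\ge-(D'd,K_hd)=\tfrac18(\zeta_1-\zeta_2-\zeta_3-\zeta_4),$$

which completes the proof of (4.1). $\square$

For $\beta=1/2$ and $\sigma\to0$, the critical control cost tends to $1/(64\pi^4)\approx1.6\cdot10^{-4}$. The critical smoothing parameter tends to $1/(32\pi^2)\approx3.2\cdot10^{-3}$.
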